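# A change-of-variables proof of the Inverse Lévy Measure representation of gamma random fields

Claude

*Autonomous unpublished manuscript*

## Summary

Theorem 1 of Wolpert & Ickstadt (1998) represents an inhomogeneous gamma random field as a series, built from the arrival times of a Poisson process and an independent sequence of independent, identically distributed locations. A short, self-contained proof is given for any measurable space, any location distribution, any measurable shape density $0\le\alpha(s)<\infty$ and any measurable inverse scale $0<\beta(s)<\infty$. When the locations are averaged out, the Laplace transform of a partial sum becomes the expectation of a Jacobian. One substitution removes the Jacobian, and the Laplace exponent appears as the total time lost by a slow clock. The only facts used about the Poisson process are that its gaps are independent exponential variables and that its arrival times therefore tend to infinity.

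*Some key words:* Change of variables; Ferguson–Klass series; Gamma process; Laplace exponent; Lévy measure; Simulation.

## 1. Introduction

To simulate a gamma random field one must generate infinitely many point masses, or enough of them for the remainder to be negligible. Ferguson & Klass (1972) obtained such masses by applying the inverse tail of the Lévy measure to the arrival times of a Poisson process. Related series were studied by Bondesson (1982) and Rosiński (1990, 2001), and are reviewed by Yuan & Kawai (2021) and Lijoi, Prünster & Zhang (2026). Wolpert & Ickstadt (1998, Theorem 1) showed that the method yields the extended gamma process of Dykstra & Laud (1981) on a general space, with locations drawn from any distribution that dominates the shape measure. Their Inverse Lévy Measure algorithm rests on this theorem.

Several proofs are available. The original one takes the parameters to be constant on the cells of a partition, thins and rescales the Poisson process in each cell, and relies on the homogeneous case of the representation. It then appeals to a limit over simple functions. The usual approach today identifies the pairs of times and locations as a Poisson process by the marking theorem, and applies Campbell's exponential formula (Kingman, 1993, §§ 3.2, 5.2; Rosiński, 2001). To avoid quoting those two theorems, one can stop the series at a fixed time and show that the resulting sum is compound Poisson; see Rosiński (1990) and Yuan & Kawai (2021, § 3.1). Recursive arguments for series of this kind were developed by Banjevic, Ishwaran & Zarepour (2002) and used by Campbell et al. (2019).

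In this paper we work directly with the first $M$ terms of the series. Averaging over the locations leaves a product $g(\tau_1)\cdots g(\tau_M)$ of values of one function at the arrival times. This product is the Jacobian of the map that applies a primitive of $g$ to each coordinate. The map preserves the order of the times, so the substitution leaves the region of integration unchanged. What remains is a function of $\tau_M$ alone, whose limit can be read off.

The substitution itself is classical. It underlies the time change and the likelihood ratio relating inhomogeneous to homogeneous Poisson processes (Daley & Vere-Jones, 2003, Ch. 7). Treating a Laplace weight as a change of measure is also familiar (Lo & Weng, 1989; James, 2005), and the logarithm in the answer comes, as usual, from Frullani's integral. Our contribution is to prove the representation from this substitution alone, an argument that we have not seen elsewhere.

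Section 2 states the theorem and two corollaries. Section 3 gives two examples, the second of which corrects an assertion in the original proof. In § 4 the argument is compared with earlier ones. The proofs are collected in the Appendix.

## 2. Gamma random fields and the Inverse Lévy Measure series

Let $\Pi(ds)$ be a probability distribution on a measurable space $\mathscr S$, let $\alpha:\mathscr S\to[0,\infty)$ and $\beta:\mathscr S\to(0,\infty)$ be measurable, and write $\alpha(ds)\equiv\alpha(s)\Pi(ds)$. The measure $\alpha(ds)$ may have atoms and may have infinite total mass.

For a random measure $\Gamma$ put $\Gamma[\phi]\equiv\int\phi\,d\Gamma$. As in Wolpert & Ickstadt (1998, § 2), the gamma distribution is specified by its Laplace exponent. Thus $\Gamma(ds)\sim\mathrm{Ga}\{\alpha(ds),\beta(s)^{-1}\}$ means that

$$
E(e^{-\Gamma[\phi]})=e^{-\mathscr L(\phi)},\qquad
\mathscr L(\phi)\equiv\int_{\mathscr S}\log\left\{1+\frac{\phi(s)}{\beta(s)}\right\}\alpha(ds),
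\tag{2·1}
$$

for every measurable $\phi:\mathscr S\to[0,\infty)$, with the convention $e^{-\infty}=0$.

The exponential integral $E_1(z)\equiv\int_z^\infty e^{-u}u^{-1}\,du$ is a continuous decreasing bijection of $(0,\infty)$ onto itself. For $t>0$ define

$$
v(t,s)\equiv
\begin{cases}
E_1^{-1}\{t/\alpha(s)\}/\beta(s) & \text{if }\alpha(s)>0,\\
0 & \text{if }\alpha(s)=0.
\end{cases}
\tag{2·2}
$$

This function is finite, jointly measurable and nonincreasing in $t$.

**Theorem 1** (Wolpert & Ickstadt, 1998). *Suppose that $\tau_1<\tau_2<\cdots$ are the arrival times of a unit-rate Poisson process, that is, the partial sums of independent standard exponential variables. Suppose that $\sigma_1,\sigma_2,\ldots$ have distribution $\Pi$ and are independent of each other and of the $\tau_m$. Then*

$$
\Gamma(ds)\equiv\sum_{m=1}^\infty v(\tau_m,\sigma_m)\,\delta_{\sigma_m}(ds)\sim\mathrm{Ga}\{\alpha(ds),\beta(s)^{-1}\}.
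\tag{2·3}
$$

The original statement is phrased in terms of bounded test functions. These may take both signs, and the series for $\Gamma[\phi]$ need not converge. The next result settles both points, for bounded and unbounded functions alike.

**Corollary 1.** *Let $\phi:\mathscr S\to\mathbb R$ be measurable. The series $\Gamma[\phi]=\sum_m v(\tau_m,\sigma_m)\phi(\sigma_m)$ converges absolutely with probability one if $\mathscr L(|\phi|)<\infty$, and with probability zero otherwise. For functions $\phi_1,\ldots,\phi_k$ satisfying this condition, $(\Gamma[\phi_1],\ldots,\Gamma[\phi_k])$ has the same distribution as it has under any other random measure satisfying* (2·1).

Wolpert & Ickstadt also observe that their algorithm applies to other Lévy measures. The same proof covers this extension.

**Corollary 2.** *Let $\nu(u,s)\ge0$ be measurable on $(0,\infty)\times\mathscr S$, and suppose that $\tau(u,s)\equiv\int_u^\infty\nu(w,s)\,dw$ is finite for all $u>0$ and all $s$. Replace* (2·2) *by $v(t,s)\equiv\sup\{u>0:\tau(u,s)\ge t\}$, with $\sup\emptyset=0$. Then the series in* (2·3) *satisfies*

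$$
-\log E(e^{-\Gamma[\phi]})=\int_{\mathscr S}\int_0^\infty(1-e^{-u\phi(s)})\,\nu(u,s)\,du\,\Pi(ds)
$$

*for every measurable $\phi:\mathscr S\to[0,\infty)$.*

*Remark* 1. The algorithm returns $\Gamma_M$, the sum of the first $M$ terms of (2·3). Equation (A·1) below gives the exact Laplace functional of $\Gamma_M$ as an expectation over the single variable $\tau_M$.

## 3. Examples

### 3·1. *Constant parameters*

The idea of the proof is most easily seen when $\alpha$, $\beta$ and $\phi$ are positive constants. The algorithm then produces a mass of size $u$ at time $t=\alpha E_1(\beta u)$. Consider a second clock, which runs at the slower rate $e^{-\phi u}$. At time $t$ it reads

$$
\int_u^\infty e^{-\phi w}\,\alpha e^{-\beta w}w^{-1}\,dw=\alpha E_1\{(\beta+\phi)u\},
$$

so it is behind by $\alpha\int_{\beta u}^{(\beta+\phi)u}e^{-z}z^{-1}\,dz$. As $t\to\infty$ we have $u\to0$, and this lag tends to the Laplace exponent $\alpha\log(1+\phi/\beta)$.

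In the general case the rate of the clock is simply averaged over $\Pi(ds)$. This is why no partition of $\mathscr S$ is needed.

### 3·2. *A finite field with infinite mean*

The original proof ends by asserting that $\Gamma[\phi]=\infty$ almost surely whenever $\int\phi(s)\beta(s)^{-1}\alpha(ds)=\infty$. This is false, even for bounded $\phi$. Let $\Pi$ be uniform on $\mathscr S=(0,1)$, and take $\alpha(s)=1$, $\beta(s)=s$ and $\phi(s)=1$. The integral diverges, but

$$
\mathscr L(\phi)=\int_0^1\log(1+1/s)\,ds=2\log2 .
$$

Hence $E(e^{-\Gamma(\mathscr S)})=1/4$, and $\Gamma(\mathscr S)$ is almost surely finite by Corollary 1. The theorem itself is unaffected. The proof below treats convergent and divergent series together, so this case needs no special attention.

## 4. Discussion

Apart from Frullani's integral, the content of Theorem 1 is the identity

$$
E\Big\{\exp\Big(-\sum_m f(\tau_m,\sigma_m)\Big)\Big\}
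=\exp\Big\{-\int_0^\infty\!\!\int_{\mathscr S}(1-e^{-f(t,s)})\,\Pi(ds)\,dt\Big\}
$$

for $f(t,s)=\phi(s)v(t,s)$. The marking theorem and Campbell's formula together state exactly this identity. A proof that quotes them is brief because the probabilistic work has been done in the results quoted.

The simplest earlier argument known to us that carries out this work is the compound Poisson one. It fixes a time $T$ and has four steps:

(i) the number of arrivals before $T$ has a Poisson distribution;

(ii) given that number, the arrivals are distributed as uniform order statistics;

(iii) by symmetry the ordering can be dropped, so that the conditional expectation factorises;

(iv) averaging over the number of arrivals gives an exponential series, which is summed.

One then lets $T\to\infty$ and evaluates the integral.

The present proof also ends with a limit and that integral, but it replaces all four steps by the substitution in (A·1). It starts from the joint density of the arrival times, from which (i) and (ii) would themselves have to be derived. It uses no Poisson counts, order statistics or power series, no point process on a product space, and no approximation by simple functions.

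The substitution does require the rate of the clock to be positive, with an unbounded integral. Both properties hold for the series in Theorem 1 and Corollary 2, because the masses $v(t,s)$ are finite and nonincreasing in $t$.

## Appendix

### *Proofs*

*Proof of Theorem* 1. Fix a measurable $\phi:\mathscr S\to[0,\infty)$. Define the rate, the reading and the lag of a clock by

$$
g(t)\equiv\int_{\mathscr S}e^{-\phi(s)v(t,s)}\,\Pi(ds),\qquad
G(t)\equiv\int_0^t g(x)\,dx,\qquad
D(t)\equiv t-G(t).
$$

Since $v$ is finite and nonincreasing in $t$, the function $g$ is nondecreasing and $0<g\le1$. Hence $G$ is a continuous increasing bijection of $(0,\infty)$ onto itself, and it carries the measure $g(t)\,dt$ to Lebesgue measure. The lag $D$ is nonnegative and nondecreasing.

The gaps between arrivals are independent standard exponential variables, so $(\tau_1,\ldots,\tau_M)$ has density $e^{-t_M}$ on $C\equiv\{0<t_1<\cdots<t_M\}$. Average first over the independent locations. Then substitute $y_m=G(t_m)$ in each coordinate, which maps $C$ onto $C$. This gives

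$$
\begin{aligned}
E(e^{-\Gamma_M[\phi]})
&=\int_C e^{-t_M}\,g(t_1)\cdots g(t_M)\,dt_1\cdots dt_M\\
&=\int_C e^{-G^{-1}(y_M)}\,dy_1\cdots dy_M
=E\big(e^{-D\{G^{-1}(\tau_M)\}}\big).
\end{aligned}
\tag{A·1}
$$

The last equality holds because $G^{-1}(y)=y+D\{G^{-1}(y)\}$, and $e^{-y_M}$ is once more the density of the arrival times.

As $M\to\infty$ we have $\Gamma_M[\phi]\uparrow\Gamma[\phi]$, and $G^{-1}(\tau_M)\ge\tau_M\to\infty$ almost surely. Bounded convergence on both sides of (A·1), followed by Tonelli's theorem, gives

$$
E(e^{-\Gamma[\phi]})=e^{-D(\infty)},\qquad
D(\infty)=\int_{\mathscr S}\int_0^\infty(1-e^{-\phi(s)v(t,s)})\,dt\,\Pi(ds),
\tag{A·2}
$$

whether or not $D(\infty)$ is finite.

It remains to evaluate the inner integral. Fix $s$ and suppress it from the notation. If $\alpha=0$ the integral vanishes. Otherwise put $t=\alpha E_1(\beta u)$, so that $v=u$ and $dt=-\alpha e^{-\beta u}u^{-1}\,du$. By Tonelli's theorem the integral equals

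$$
\alpha\int_0^\infty\frac{e^{-\beta u}-e^{-(\beta+\phi)u}}{u}\,du
=\alpha\int_\beta^{\beta+\phi}\!\!\int_0^\infty e^{-bu}\,du\,db
=\alpha\log(1+\phi/\beta).
$$

Thus $D(\infty)=\mathscr L(\phi)$, and (A·2) is (2·1). □

*Proof of Corollary* 1. If $\mathscr L(|\phi|)=\infty$, then (2·1) gives $E(e^{-\Gamma[|\phi|]})=0$, so $\Gamma[|\phi|]=\infty$ almost surely. If $\mathscr L(|\phi|)<\infty$, dominated convergence gives

$$
\mathrm{pr}(\Gamma[|\phi|]<\infty)=\lim_{\varepsilon\downarrow0}E(e^{-\varepsilon\Gamma[|\phi|]})=\lim_{\varepsilon\downarrow0}e^{-\mathscr L(\varepsilon|\phi|)}=1 .
$$

For the last assertion, apply (2·1) to $\sum_j(a_j\phi_j^++b_j\phi_j^-)$ with $a_j,b_j\ge0$. This determines the joint Laplace transform of the $2k$ almost surely finite variables $\Gamma[\phi_j^\pm]$. It therefore determines their joint distribution, and that of the differences $\Gamma[\phi_j]=\Gamma[\phi_j^+]-\Gamma[\phi_j^-]$. □

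*Proof of Corollary* 2. For each $s$ the function $\tau(\cdot,s)$ is continuous and nonincreasing, and tends to zero at infinity. Hence $v(t,s)$ is finite and nonincreasing in $t$, and for $u>0$

$$
v(t,s)\ge u\quad\text{if and only if}\quad t\le\tau(u,s).
$$

In particular $v$ is jointly measurable. The derivation of (A·2) used no other properties of $v$, so (A·2) still holds.

The displayed equivalence also shows that $\{t>0:v(t,s)\ge u\}$ has length $\tau(u,s)$. The image of Lebesgue measure under $v(\cdot,s)$, restricted to $(0,\infty)$, is therefore $\nu(u,s)\,du$. Since the integrand in (A·2) vanishes where $v=0$, the inner integral there equals $\int_0^\infty(1-e^{-u\phi(s)})\,\nu(u,s)\,du$. □

## References

Banjevic, D., Ishwaran, H. & Zarepour, M. (2002). A recursive method for functionals of Poisson processes. *Bernoulli* **8**, 295–311.

Bondesson, L. (1982). On simulation from infinitely divisible distributions. *Adv. Appl. Prob.* **14**, 855–69.

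Campbell, T., Huggins, J. H., How, J. P. & Broderick, T. (2019). Truncated random measures. *Bernoulli* **25**, 1256–88.

Daley, D. J. & Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes*, Volume I, 2nd ed. New York: Springer.

Dykstra, R. L. & Laud, P. W. (1981). A Bayesian nonparametric approach to reliability. *Ann. Statist.* **9**, 356–67.

Ferguson, T. S. & Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. *Ann. Math. Statist.* **43**, 1634–43.

James, L. F. (2005). Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.* **33**, 1771–99.

Kingman, J. F. C. (1993). *Poisson Processes*. Oxford: Oxford University Press.

Lijoi, A., Prünster, I. & Zhang, J. (2026). Ferguson's Dirichlet process breakthrough: A lasting legacy. arXiv:2606.24519.

Lo, A. Y. & Weng, C.-S. (1989). On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. *Ann. Inst. Statist. Math.* **41**, 227–45.

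Rosiński, J. (1990). On series representations of infinitely divisible random vectors. *Ann. Prob.* **18**, 405–30.

Rosiński, J. (2001). Series representations of Lévy processes from the perspective of point processes. In *Lévy Processes: Theory and Applications*, Ed. O. E. Barndorff-Nielsen, T. Mikosch and S. I. Resnick, pp. 401–15. Boston: Birkhäuser.

Wolpert, R. L. & Ickstadt, K. (1998). Poisson/gamma random field models for spatial statistics. *Biometrika* **85**, 251–67.

Yuan, S. & Kawai, R. (2021). Numerical aspects of shot noise representation of infinitely divisible laws and related processes. *Prob. Surveys* **18**, 201–71.
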